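\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{remark}{\bf Remark}[section]
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\begin{document}
\title{\bf A Short Error Analysis for the Chafee--Infante Equation with Distributed Feedback Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the error estimates of Singh and Kundu for the one-dimensional Chafee--Infante equation with finite-parameter feedback control, discretized by linear finite elements and the backward Euler method. As in their work, the initial datum lies in $H^3$ and satisfies the boundary conditions, and the parameters satisfy $\mu c_p^2h^2\le 2\nu$ and $\mu\ge 3\nu+2\gamma$. The $L^2$-errors of the state and of the control are $O(h^2+k)$ uniformly in time, and the bounds decay exponentially if $\mu>3\nu+2\gamma$ and $k$ is small. The proof rests on the monotonicity of the closed-loop operator and on three elementary bounds for the heat equation. It uses no Gronwall inequality and no bound on the second time derivative of the exact solution. The semi-discrete estimates follow by letting $k\to0$.
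\end{abstract}

\section{Introduction.}
We study the controlled Chafee--Infante (CI) equation
\begin{align}
y_t-\nu y_{xx}-\gamma y+\delta y^3&=-\mu I_h(y), && (x,t)\in(0,1)\times(0,\infty),\label{pde}\\
y(0,t)=0,\quad y_x(1,t)&=0, && t>0,\label{bc}\\
y(x,0)&=y_0(x), && x\in(0,1),\label{ic}
\end{align}
with positive constants $\nu,\gamma,\delta,\mu$. The feedback is defined by a linear operator $I_h:H^1(0,1)\to L^2(0,1)$ such that
\begin{equation}\label{Ih}
\norm{\phi-I_h(\phi)}\le c_ph\norm{\phi}_1,\qquad \phi\in H^1(0,1).
\end{equation}
Examples are the step functions formed from nodal values or from local averages.

Without control, the zero solution is unstable when $\gamma/\nu$ is large. Azouani and Titi \cite{AT} introduced the feedback in \eqref{pde} and proved that it stabilizes this solution, and Lunasin and Titi \cite{LT} studied it computationally. The same term appears in continuous data assimilation. For finite element error bounds in that setting, see \cite{GNT} for the Navier--Stokes equations and \cite{DLR,Yu} for the heat equation.

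The error estimates for \eqref{pde}--\eqref{ic} are due to Singh and Kundu \cite[Theorems 3.1, 3.2 and 4.4--4.6]{SK}, and theirs is the only proof we know. It begins with a chain of regularity estimates that ends with $y_t$ in $L^2(H^2)$ and $y_{tt}$ in $L^2(L^2)$. It then expands the cubic term and carries out three separate error computations, two of which use a Gronwall inequality.

We replace these steps by one a priori estimate for $y_t$, one lemma on the interpolation error, and one energy inequality for the discrete error. The cubic term is never expanded. Under the hypotheses of \cite{SK}, which are listed in \eqref{hyp}, we obtain the following.
\begin{itemize}
\item The fully discrete state has $L^2$-error $O(h^2+k)$, uniformly in time and for every time step. Under the step condition \eqref{step}, we also obtain the exponentially weighted estimate of \cite[Theorem 4.4]{SK}. See Theorems \ref{main} and \ref{state}.
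\item The control input satisfies the same error bound. The additional $L^2$-stability of $I_h$ assumed in \cite[Theorem 4.6]{SK}, which fails for nodal values, is not needed.
\item The semi-discrete estimates are limits of the fully discrete ones (Theorem \ref{semi}).
\end{itemize}
No result of \cite{SK} is used. Avoiding its regularity theorem also closes a gap: that theorem requires a compatibility condition which the hypotheses do not imply (Remark \ref{gap}).

The individual tools are classical. The monotonicity computation is essentially the uniqueness argument of \cite[Section 4]{AT}, and \cite{SK} uses it for discrete uniqueness. The error splitting is Wheeler's \cite{Wh}, and measuring the time derivative of the projection error in $L^1(L^2)$ is standard \cite[Chapter 1]{Th}. Bounding $y_t$ by time translation comes from the theory of monotone operators \cite{Br}. First-order estimates for the backward Euler method without $y_{tt}\in L^2(L^2)$ appear in \cite{Ru,NSV,Eg}. Parabolic smoothing is the usual remedy for incompatible data \cite{JLTW}, and contractivity gives uniform-in-time bounds for stochastic Allen--Cahn equations in \cite{HOS}. Our contribution is the reduction of the whole analysis to Lemma \ref{key}, together with its direct proof.

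We use the following notation.
\begin{itemize}
\item $(\cdot,\cdot)$ and $\norm{\cdot}$ are the inner product and norm of $L^2(0,1)$, and $\norm{\cdot}_m$ is the norm of $H^m(0,1)$. In particular, $\norm{v}_1^2=\norm{v}^2+\norm{v_x}^2$.
\item $V=\{v\in H^1(0,1):v(0)=0\}$, with dual $V'$ and pairing $\langle\cdot,\cdot\rangle$. For $v\in V$ we have $\norm{v}_{L^\infty}\le\norm{v}_1$.
\item $h\le1$ is both the parameter in \eqref{Ih} and the mesh size, as in \cite{SK}.
\item $C$ depends only on $\nu,\gamma,\delta,\mu,c_p$ and $\norm{y_0}_3$.
\end{itemize}

Section 2 contains the monotonicity inequality and the decay estimate, whose proof is in the Appendix. Section 3 introduces the finite element method and estimates the interpolation error. Section 4 proves the error bounds.

\section{Stabilization.}
Define $G:V\to L^2(0,1)$ and the closed-loop operator $F:V\to V'$ by
\[
G(v)=-\gamma v+\delta v^3+\mu I_h(v),\qquad
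\langle F(v),\chi\rangle=\nu(v_x,\chi_x)+(G(v),\chi).
\]
Let $y$ be the weak solution of \eqref{pde}--\eqref{ic}. This means that $y\in L^2(0,T;V)\cap H^1(0,T;V')$ for every $T>0$ and
\begin{equation}\label{weak}
y_t+F(y)=0,\qquad y(0)=y_0.
\end{equation}
Its existence, which the error estimates presuppose, is a standard application of Galerkin's method; see \cite{Li} and \cite[Section 4]{AT}. Every function $u$ in this class is continuous in $L^2$ and satisfies $\frac{d}{dt}\norm{u}^2=2\langle u_t,u\rangle$.

Throughout the paper we assume
\begin{equation}\label{hyp}
\mu c_p^2h^2\le2\nu,\qquad \beta_2:=\mu-3\nu-2\gamma\ge0,\qquad
y_0\in H^3(0,1),\quad y_0(0)=y_{0x}(1)=0.
\end{equation}
We fix a decay rate $\alpha$ with $0\le2\alpha\le\beta_2$ and put
\[
\kappa=\frac{\nu^2}{2(\mu+\nu)},\qquad \sigma=\frac{\beta_2}{2}+\kappa,
\qquad\text{so that}\quad \sigma-\alpha\ge\kappa>0.
\]

\begin{lemma}\label{mono}
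Let $u,v\in V$ and $w=u-v$. Then
\begin{equation}\label{M}
\langle F(u)-F(v),w\rangle\ge\sigma\norm{w}^2+\kappa\norm{w}_1^2+\frac\delta4\norm{w}_{L^4}^4.
\end{equation}
If $|u|\le R$ and $|v|\le R$, then
\begin{equation}\label{L}
\norm{G(u)-G(v)}\le(\gamma+\mu+3\delta R^2)\norm{w}+\mu c_ph\norm{w}_1.
\end{equation}
\end{lemma}

\begin{proof}
The left side of \eqref{M} equals
\[
\nu\norm{w}_1^2+(\mu-\nu-\gamma)\norm{w}^2+\mu(I_h(w)-w,w)+\delta(u^2+uv+v^2,w^2).
\]
We have $u^2+uv+v^2\ge w^2/4$. By \eqref{Ih}, \eqref{hyp} and Young's inequality,
\[
\mu|(I_h(w)-w,w)|\le\sqrt{2\mu\nu}\,\norm{w}_1\norm{w}
\le\frac{\mu\nu}{\mu+\nu}\norm{w}_1^2+\frac{\mu+\nu}{2}\norm{w}^2.
\]
This leaves $2\kappa\norm{w}_1^2+\frac{\beta_2}{2}\norm{w}^2+\frac\delta4\norm{w}_{L^4}^4$, which proves \eqref{M}. Inequality \eqref{L} is immediate from \eqref{Ih}.
\end{proof}

Monotonicity gives the following decay estimate.

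\begin{theorem}\label{decay}
Assume \eqref{hyp}. Then $y\in H^1(0,T;V)$ for every $T>0$, and $z:=e^{\sigma t}y_t$ satisfies
\[
\int_0^\infty\norm{z}_1^2\,dt\le C.
\]
Moreover, $\norm{y(t)}_2\le Ce^{-\sigma t}$ and $y_x(1,t)=0$ for every $t\ge0$.
\end{theorem}

The short proof is given in the Appendix.

\section{Finite Element Approximation}
Take any partition of $[0,1]$ whose longest cell has length $h$. Let $S_h\subset V$ be the space of continuous piecewise linear functions, and let $\Pi:V\to S_h$ be nodal interpolation. Since $\xi=v-\Pi v$ vanishes at the nodes,
\begin{equation}\label{ritz}
((v-\Pi v)_x,\chi_x)=0,\qquad \chi\in S_h.
\end{equation}
Thus $\Pi$ is the auxiliary projection used in \cite{SK}. Poincar\'e's inequality on each cell gives $\norm{\xi}\le h\norm{\xi_x}$. Also $\norm{\xi_x}^2=(v_x,\xi_x)$, which equals $-(v_{xx},\xi)$ if $v\in H^2$. Hence
\begin{equation}\label{interp}
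\norm{v-\Pi v}\le h\norm{v_x},\qquad
\norm{v-\Pi v}+h\norm{v-\Pi v}_1\le3h^2\norm{v_{xx}}.
\end{equation}

Define $F_h:S_h\to S_h$ by $(F_h(v),\chi)=\langle F(v),\chi\rangle$ for all $\chi\in S_h$. The semi-discrete scheme is
\begin{equation}\label{sd}
y_{ht}+F_h(y_h)=0,\qquad y_h(0)=\Pi y_0.
\end{equation}
This is an ordinary differential equation with a polynomial vector field, and $\norm{y_h}$ is nonincreasing by \eqref{M}. It therefore has a unique smooth solution for all $t\ge0$.

\subsection{Error Estimates}
Put $\eta=y-\Pi y$. The functions $y$ and $\Pi y$ are uniformly bounded, so Theorem \ref{decay}, \eqref{interp} and \eqref{L} give
\begin{equation}\label{eta}
\norm{\eta(t)}+h\norm{\eta(t)}_1+\norm{G(y(t))-G(\Pi y(t))}\le Ch^2e^{-\sigma t}.
\end{equation}
By \eqref{ritz} and integration by parts, $(F_h(\Pi y),\chi)=(-\nu y_{xx}+G(\Pi y),\chi)$ for $\chi\in S_h$. Consequently,
\begin{equation}\label{FPi}
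\norm{F_h(\Pi y(t))}\le Ce^{-\sigma t}.
\end{equation}
The next lemma is the only other information on $\eta$ that we need.

\begin{lemma}\label{key}
Assume \eqref{hyp}. Then
\[
\int_0^\infty e^{\alpha t}\norm{\eta_t}\,dt\le Ch^2.
\]
\end{lemma}

\begin{proof}
The map $F:V\to V'$ is a continuous polynomial and $y\in H^1(0,T;V)$. Hence $y_t=-F(y)$ lies in $H^1(0,T;V')$, and we may differentiate \eqref{weak} in time. We find that $z=e^{\sigma t}y_t$ solves the heat equation
\begin{equation}\label{heat}
\langle z_t,\chi\rangle+\nu(z_x,\chi_x)=(g,\chi)\quad(\chi\in V),\qquad
g=(\sigma+\gamma-3\delta y^2)z-\mu I_h(z).
\end{equation}
Theorem \ref{decay} and \eqref{Ih} give $\int_0^\infty\norm{g}^2dt\le C$. The initial value is $z(0)=-F(y_0)=v+r$, where
\[
v=\nu y_{0xx}+(\gamma-\mu)y_0-\delta y_0^3,\qquad r=\mu(y_0-I_h(y_0)).
\]
Here $\norm{v}_1\le C$ and $\norm{r}\le Ch$. The function $v$ need not vanish at $0$.

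We expand in the orthonormal basis $\phi_m=\sqrt2\sin\omega_mx$, where $\omega_m=(m-\frac12)\pi$ and $m\ge1$. A subscript $m$ denotes a Fourier coefficient. Since $z_m'+\nu\omega_m^2z_m=g_m$, we have $z=p+q+w$ with
\[
p_m=e^{-\nu\omega_m^2t}v_m,\qquad q_m=e^{-\nu\omega_m^2t}r_m,\qquad
w_m=\int_0^te^{-\nu\omega_m^2(t-s)}g_m(s)\,ds.
\]
One integration by parts gives $|v_m|\le C/\omega_m$. Using $\omega^2e^{-\nu\omega^2t}\le1/(\nu t)$, and comparing the last sum below with an integral, we obtain
\[
\norm{p_{xx}}^2\le C\sum_m\omega_m^2e^{-2\nu\omega_m^2t}
\le\frac Ct\sum_me^{-\nu\omega_m^2t}\le Ct^{-3/2},
\qquad
\norm{q_x}^2\le\frac{\norm{r}^2}{\nu t}\le\frac{Ch^2}{t}.
\]
The kernel $\nu\omega_m^2e^{-\nu\omega_m^2t}$ has integral $1$ over $(0,\infty)$. Young's convolution inequality therefore gives
\[
\nu^2\int_0^\infty\norm{w_{xx}}^2dt\le\int_0^\infty\norm{g}^2dt\le C.
\]
Now apply the first bound in \eqref{interp} to $q$, and the second to $p$ and $w$:
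\[
e^{\alpha t}\norm{\eta_t}\le e^{-\kappa t}\norm{z-\Pi z}
\le Ch^2e^{-\kappa t}\bigl(t^{-3/4}+t^{-1/2}+\norm{w_{xx}}\bigr).
\]
The integral of the right side is at most $Ch^2$, by the Cauchy--Schwarz inequality for the last term.
\end{proof}

\begin{remark}\label{gap}
\normalfont
The argument in \cite{SK} uses $y_t\in L^2(0,T;H^2)$ and $y_{tt}\in L^2(0,T;L^2)$. By \eqref{heat}, each of these properties implies the other. Together they give $z\in C([0,T];V)$, and hence $F(y_0)\in V$. This does not follow from \eqref{hyp}. For example, take $y_0=x(2-x)$, and let $I_h$ be the step function of midpoint values on at least two equal cells. Then $F(y_0)$ has jumps. So the regularity asserted in \cite[Theorem 2.1]{SK} fails in general, while Lemma \ref{key} holds.
\end{remark}

\begin{theorem}\label{semi}
Assume \eqref{hyp}, and let $0\le2\alpha\le\beta_2$. For all $t\ge0$, the solution of \eqref{sd} satisfies
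\[
\norm{y-y_h}_i\le Ch^{2-i}e^{-\alpha t}\quad(i=0,1),\qquad
\norm{I_h(y)-I_h(y_h)}\le Ch^2e^{-\alpha t}.
\]
\end{theorem}

We deduce this from the fully discrete estimates at the end of Section 4.

\section{Backward Euler Method}
Let $k>0$, $t_n=nk$, $J_n=(t_{n-1},t_n)$, and write $\phi^n=\phi(t_n)$. The fully discrete scheme determines $Y^n\in S_h$ by
\begin{equation}\label{fd}
Y^n-Y^{n-1}+kF_h(Y^n)=0,\qquad Y^0=\Pi y_0.
\end{equation}
For the exponentially weighted estimates we assume
\begin{equation}\label{step}
e^{\alpha k}\le1+\sigma k.
\end{equation}
This is weaker than the condition $e^{\alpha k}<1+k\beta_2/2$ of \cite{SK}. It holds for all small $k$ because $\alpha<\sigma$, and for every $k$ if $\alpha=0$.

\subsection{Existence and Uniqueness of the Discrete Solution}
\begin{lemma}\label{disc}
Assume \eqref{hyp}. Then \eqref{fd} has a unique solution for every $k>0$. If \eqref{step} holds, then $\norm{F_h(Y^n)}\le Ce^{-\alpha t_n}$.
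\end{lemma}

\begin{proof}
By \eqref{M} and $F(0)=0$, the continuous map $\Phi(v)=v+kF_h(v)-Y^{n-1}$ on $S_h$ satisfies $(\Phi(v),v)>0$ whenever $\norm{v}>\norm{Y^{n-1}}$. It has a zero by Brouwer's theorem, and only one by \eqref{M}.

Next apply \eqref{M} to $Y^n$ and $Y^{n-1}$, whose difference is $-kF_h(Y^n)$. This gives
\[
(1+\sigma k)\norm{F_h(Y^n)}^2\le(F_h(Y^{n-1}),F_h(Y^n)).
\]
Hence $\norm{F_h(Y^n)}\le e^{-\alpha k}\norm{F_h(Y^{n-1})}$. Finally, $\norm{F_h(Y^0)}\le C$ by \eqref{FPi}.
\end{proof}

\subsection{Error Analysis}
Write $y^n-Y^n=\eta^n-\theta^n$ with $\theta^n=Y^n-\Pi y^n$, so that $\theta^0=0$. Put $W_n=e^{\alpha(2t_n-k)}$.

\begin{theorem}\label{main}
Assume \eqref{hyp}, $0\le2\alpha\le\beta_2$ and \eqref{step}. Then for every $M\ge1$,
\begin{equation}\label{mainest}
e^{2\alpha t_M}\norm{\theta^M}^2
+k\sum_{n=1}^MW_n\Bigl(\kappa\norm{\theta^n}_1^2+\frac\delta2\norm{\theta^n}_{L^4}^4\Bigr)\le C(h^4+k^2).
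\end{equation}
\end{theorem}

\begin{proof}
Integrate \eqref{weak} over $J_n$ and subtract the result from \eqref{fd}. By \eqref{ritz}, for $\chi\in S_h$,
\begin{align*}
&(\theta^n-\theta^{n-1},\chi)+k\langle F(Y^n)-F(\Pi y^n),\chi\rangle\\
&\qquad=(\eta^n-\eta^{n-1},\chi)+\int_{J_n}\langle F(y(t))-F(y^n),\chi\rangle\,dt
+k\bigl(G(y^n)-G(\Pi y^n),\chi\bigr).
\end{align*}
By \eqref{L} and \eqref{eta}, the last two terms are bounded by $Ck\rho_n\norm{\chi}_1$, where
\[
\rho_n=\int_{J_n}\norm{y_t}_1\,dt+h^2e^{-\sigma t_n}.
\]
Take $\chi=\theta^n$ and use \eqref{M} on the left. By \eqref{step} and Young's inequality,
\[
(1+\sigma k)\norm{\theta^n}^2-(\theta^{n-1},\theta^n)
\ge\tfrac12e^{\alpha k}\norm{\theta^n}^2-\tfrac12e^{-\alpha k}\norm{\theta^{n-1}}^2.
\]
Also $Ck\rho_n\norm{\theta^n}_1\le\frac12k\kappa\norm{\theta^n}_1^2+Ck\rho_n^2$. Multiply by $2W_n$ and set $E_n=e^{\alpha t_n}\norm{\theta^n}$. We obtain
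\begin{equation}\label{energy}
E_n^2-E_{n-1}^2+kW_n\Bigl(\kappa\norm{\theta^n}_1^2+\frac\delta2\norm{\theta^n}_{L^4}^4\Bigr)
\le2E_n\int_{J_n}e^{\alpha t}\norm{\eta_t}\,dt+CkW_n\rho_n^2.
\end{equation}

To sum the last term, note that \eqref{step} gives
\[
W_n\int_{J_n}e^{-2\sigma t}dt\le(1+\sigma k)\min\{k,1/\sigma\}\le2k.
\]
Since $y_t=e^{-\sigma t}z$, the Cauchy--Schwarz inequality and Theorem \ref{decay} yield
\[
k\sum_{n\ge1}W_n\rho_n^2\le4k^2\int_0^\infty\norm{z}_1^2\,dt+2h^4k\sum_{n\ge1}e^{-2\kappa t_n}\le C(h^4+k^2).
\]
Let $E=\max_{n\le M}E_n$. Sum \eqref{energy} over $1\le n\le m$, where $m\le M$, and apply Lemma \ref{key}. The left side of \eqref{mainest}, with $m$ in place of $M$, is then at most
\[
Ch^2E+C(h^4+k^2).
\]
Choosing $m$ with $E_m=E$ gives $E\le C(h^2+k)$. Choosing $m=M$ now gives \eqref{mainest}.
\end{proof}

\begin{remark}
\normalfont
Theorem 4.4 of \cite{SK} is written in terms of $\hat\theta^n=e^{\alpha t_n}\theta^n$ and a constant $\beta_5\le2\nu e^{-\alpha k}$. It follows from \eqref{mainest}, because
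\[
\beta_5\|\hat\theta^n\|_1^2\le2\nu W_n\norm{\theta^n}_1^2,\qquad
e^{-\alpha(2t_n+k)}\|\hat\theta^n\|_{L^4}^4=W_n\norm{\theta^n}_{L^4}^4.
\]
\end{remark}

We now turn to the state variable and the control input.

\begin{theorem}\label{state}
Under the hypotheses of Theorem \ref{main}, for every $n\ge0$,
\begin{align*}
\norm{y^n-Y^n}+\norm{I_h(y^n)-I_h(Y^n)}&\le C(h^2+k)e^{-\alpha t_n},\\
\norm{y^n-Y^n}_1&\le C(h+\sqrt k)e^{-\alpha t_n}.
\end{align*}
\end{theorem}

\begin{proof}
By \eqref{M}, Lemma \ref{disc}, \eqref{FPi} and Theorem \ref{main},
\[
\kappa\norm{\theta^n}_1^2\le\norm{F_h(Y^n)-F_h(\Pi y^n)}\norm{\theta^n}\le C(h^2+k)e^{-2\alpha t_n}.
\]
This estimate, Theorem \ref{main} and \eqref{eta} give the $L^2$- and $H^1$-bounds for $y^n-Y^n$. For the control, use $\norm{I_h(\phi)}\le\norm{\phi}+c_ph\norm{\phi}_1$ with $\phi=y^n-Y^n$, together with $h\sqrt k\le h^2+k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{semi}]
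The case $t=0$ is Theorem \ref{state} with $n=0$ and $k\to0$. Fix $h$ and $t>0$, and let $k=t/M$. The difference $\varepsilon^n=Y^n-y_h^n$ satisfies $\varepsilon^0=0$ and
\[
\varepsilon^n-\varepsilon^{n-1}+k\bigl(F_h(Y^n)-F_h(y_h^n)\bigr)
=\int_{J_n}\bigl(y_{ht}(t_n)-y_{ht}(s)\bigr)\,ds.
\]
Testing with $\varepsilon^n$ and using \eqref{M} gives $\norm{\varepsilon^n}\le\norm{\varepsilon^{n-1}}+k\int_{J_n}\norm{y_{htt}}ds$. Since $y_h$ is smooth, $Y^M\to y_h(t)$ in the finite-dimensional space $S_h$ as $M\to\infty$. Condition \eqref{step} holds for large $M$, so we may pass to the limit in Theorem \ref{state}.
\end{proof}

\begin{remark}
\normalfont
The same proofs apply to homogeneous Dirichlet or Neumann conditions at both ends, provided that $y_0\in H^3$ satisfies them. One takes $V=H_0^1(0,1)$ or $V=H^1(0,1)$, and keeps $\Pi y_0$ as the discrete initial value. In Lemma \ref{key}, one uses the basis $\sqrt2\sin m\pi x$, or the basis $1,\sqrt2\cos m\pi x$. The constant mode does not contribute to $z-\Pi z$.
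\end{remark}

\section*{Appendix}
We prove Theorem \ref{decay} in two parts.

\medskip\noindent\textbf{Part 1. The time derivative.}
Since $y_{0x}(1)=0$, we have $F(y_0)=-\nu y_{0xx}+G(y_0)\in L^2$, and $K:=\norm{F(y_0)}\le C$. By \eqref{M},
\[
\frac12\frac{d}{dt}\norm{y-y_0}^2=-\langle F(y),y-y_0\rangle\le K\norm{y-y_0}.
\]
Integrating and taking the maximum over $[0,s]$ gives $\norm{y(s)-y_0}\le2Ks$.

Now let $d(t)=(y(t+s)-y(t))/s$. Inequality \eqref{M} gives
\[
\frac12\frac{d}{dt}\norm{d}^2+\sigma\norm{d}^2+\kappa\norm{d}_1^2\le0.
\]
Multiplying by $2e^{2\sigma t}$ and integrating, we obtain
\[
e^{2\sigma t}\norm{d(t)}^2+2\kappa\int_0^te^{2\sigma\tau}\norm{d(\tau)}_1^2\,d\tau\le4K^2.
\]
As $s\to0$, the quotient $d$ converges to $y_t$ in the sense of distributions. By weak lower semicontinuity, $\norm{z(t)}\le2K$ for almost every $t$, and $\int_0^\infty\norm{z}_1^2dt\le2K^2/\kappa$. In particular, $y\in H^1(0,T;V)$.

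\medskip\noindent\textbf{Part 2. The $H^2$-bound.}
For almost every $t$, inequality \eqref{M} with $v=0$ gives
\[
\kappa\norm{y}_1^2\le\langle F(y),y\rangle=-(y_t,y)\le2Ke^{-\sigma t}\norm{y}_1.
\]
Thus $\norm{y}_1\le Ce^{-\sigma t}$, and $\norm{G(y)}\le Ce^{-\sigma t}$ by \eqref{L}. Equation \eqref{weak} now says that $\nu y_{xx}=y_t+G(y)\in L^2$ and $y_x(1,t)=0$. Hence $\norm{y}_2\le Ce^{-\sigma t}$. Both conclusions extend to every $t\ge0$, by the continuity of $y$ in $L^2$ and weak compactness in $H^2$. \qed

\end{document}
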